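# On the distance from finite groups to the Brownian motion on the unitary dual group

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brownian motions on $U(nm)$, $O(nm)$ and $Sp(nm)$ have a common block-wise limit, a free Lévy process on the unitary dual group $U\langle n\rangle$. We show that finite groups cannot be added to this list, and we measure the failure. For every $\eta>0$ there are finitely many words in the process such that any process on any finite unitary group, in any dimension, misses the expected normalized trace of one of them by more than $1-\eta$. The constant $1$ is optimal. Any two distinct positive times already give a dimension-free lower bound. Moreover, the only free Lévy processes on $U\langle n\rangle$ that are block-wise limits of processes on finite groups are the deterministic drifts. The proofs use the classification of finite simple groups.

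**Contents.** Introduction. 1. Dual groups and finite models. 2. The quantum Lévy process. 3. Elements of large trace in a finite group. 4. The distance to the Brownian motion. 5. The case of two times. 6. The other free Lévy processes. Conclusion.

## Introduction

A unitary matrix of size $nm$ can be read as an $n\times n$ matrix whose entries are noncommuting blocks of size $m$. When $m$ grows, its limit lives on Voiculescu's unitary dual group $U\langle n\rangle$ [Vo2]. Biane [Bi1] found the high-dimensional limit of the unitary Brownian motion, and Lévy [Le] treated the orthogonal and symplectic groups. Ulrich [U1] proved the block-wise version for $U(nm)$, with a free Lévy process $\mathfrak U$ on $U\langle n\rangle$ as the limit. Cébron and Ulrich [CU] built unitary matrix models for a larger class of free Lévy processes. Gilliers [Gi] and Ulrich [U2] showed that $O(nm)$ and $Sp(nm)$ lead to the same process $\mathfrak U$.

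Since three different families of groups give one limit, one may ask how much smaller the group can be made. Finite groups are natural candidates. Uniform permutation matrices converge to free Haar unitaries [Ni], so finite groups do reproduce the behavior at infinite time. We allow every finite subgroup of $U(nm)$ and every process on it, and prove three results.

- The uniform distance, over traces of words, from $\mathfrak U$ to the limits of such processes is exactly $1$ (Theorem 2). In this distance, nothing does better than independent uniform permutations, which ignore the process altogether.
- Two free unitaries with atomless laws are a limit of pairs in finite groups only when both are Haar unitaries. For $\mathfrak U$ at two times $0<s<t$, the error on a fixed finite set of words exceeds $\frac13e^{-n\min(s,t-s)}$ in every dimension (Theorem 3).
- A free Lévy process on $U\langle n\rangle$ is a block-wise limit of processes on finite groups if and only if it is a deterministic drift (Theorem 4).

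The closest earlier obstructions concern Lie groups. Turing [Tu] showed that a connected nonabelian compact Lie group cannot be approximated by finite groups. Nikolov, Schneider and Thom [NST] extended this to connected nonabelian Lie groups and arbitrary invariant metrics on the finite groups, using the commutator theorem of Nikolov and Segal [NS]. Breuillard and Pisier [BP] used Jordan's theorem to compare random unitaries with amenable linear groups. Our setting differs in two ways: the dimension is unbounded, and we must handle elements that are far from the identity and have only a small nonzero trace.

The main tool is Theorem 1. It says that an element of a finite unitary group whose normalized trace is not small has a bounded power acting by scalars on a definite proportion of a family of subspaces. The same family serves for all elements of the group. This forces certain commutators to have fixed vectors, and freeness forbids them.

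## 1. Dual groups and finite models

We recall only what is needed and refer to [CU, U2] for the general theory. We write $\operatorname{tr}$ for the normalized trace of a matrix, and $[g,h]=ghg^{-1}h^{-1}$.

Let $(A,\phi)$ be a von Neumann algebra with a faithful normal tracial state. Limits of random matrices are tracial, so this setting is no restriction. A random variable on $U\langle n\rangle$ amounts to a unitary element of $M_n(A)$. We put $\tau=\operatorname{tr}\otimes\phi$ and $\|x\|_2=\tau(x^*x)^{1/2}$.

A *free Lévy process* on $U\langle n\rangle$ is a family of unitaries $U_t\in M_n(A)$, with $U_0=1$, whose increments $U_s^{-1}U_t$ have the following properties. The entries of increments over disjoint intervals generate free $*$-algebras. The joint law of the entries of an increment depends only on $t-s$, and it tends to that of the identity as $t-s\to0$.

Processes on $U(nm)$ *converge block-wise* to $(U_t)$ if the expected normalized trace of each $*$-monomial in their $m\times m$ blocks tends to the corresponding moment of the entries of $(U_t)$.

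A *finite model* is a family of random matrices with values in a finite subgroup of some $U(N)$. No independence, invariance or Markov property is required.

Let $F$ be a free group on at most countably many letters. If $U$ is a family of unitaries indexed by the letters, each $w\in F$ gives a unitary $w(U)$. When $N=nm$, the number $\mathbb E\operatorname{tr}w(U)$ is a linear combination of block moments, with coefficients depending only on $w$ and $n$. A dimension-free lower bound for the error on words therefore gives one for the error on block moments.

Let $\mathcal T(F)$ be the pointwise closure of the set of functions $\operatorname{tr}\circ\pi$, where $\pi:F\to U(N)$ has finite image and $N$ is arbitrary. This set is compact and metrizable. It is convex, as one sees by taking direct sums. Hence it contains $w\mapsto\mathbb E\operatorname{tr}w(U)$ for every finite model $U$.

Given $\sigma\in\mathcal T(F)$, we always choose representations $\pi_m$ with finite image such that $\operatorname{tr}\circ\pi_m\to\sigma$. We let $\mathcal M$ be the tracial ultraproduct of the corresponding matrix algebras along a free ultrafilter, and denote its trace again by $\operatorname{tr}$. Then $\pi(w)=(\pi_m(w))_m$ defines a representation of $F$ in $\mathcal M$ with $\operatorname{tr}\circ\pi=\sigma$.

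**Remark 1.** Let $G\subset U(N)$ be a compact group whose identity component is a torus. It has a finite subgroup meeting every component [BS, Lemme 5.11]. Adjoining the $j!$-torsion of the torus gives increasing finite subgroups with dense union. Processes on $G$ thus also define elements of $\mathcal T(F)$, and all our lower bounds apply to them. The group of all unitary monomial matrices is an example.

## 2. The quantum Lévy process

### 2.1. Definition of the process

We use the normalization of [U2], with the sign of the drift imposed by unitarity:
$$d\mathfrak U_t=\mathtt i\,\mathfrak U_t\,d\mathfrak X_t-\frac n2\,\mathfrak U_t\,dt,\qquad \mathfrak U_0=1 .$$
Here $\mathfrak X$ is the Hermitian $n\times n$ matrix of free Brownian motions with $d\mathfrak X_{ij}d\mathfrak X_{kl}=\delta_{il}\delta_{jk}dt$.

Viewed in $(M_n(A),\tau)$, this process is Biane's free unitary Brownian motion run at speed $n$ [Bi1, U1, CU]. Its increments over disjoint intervals are therefore free, and $\mathfrak U_s^{-1}\mathfrak U_t$ has law $\nu_{n(t-s)}$, where
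$$\int z^k\,d\nu_\theta=\int z^{-k}\,d\nu_\theta=e^{-k\theta/2}\sum_{l=0}^{k-1}\frac{(-\theta)^l}{l!}\,k^{l-1}\binom k{l+1},\qquad k\ge1. \tag{1}$$
For $\theta>0$ the measure $\nu_\theta$ has no atoms [Bi2]. The product of two free unitaries with laws $\nu_\theta$ and $\nu_{\theta'}$ has law $\nu_{\theta+\theta'}$.

### 2.2. Words have no atoms

**Lemma 1.** *Let $v_1,\dots,v_k$ be free unitaries with atomless laws, and let $w$ be a nontrivial word. Then $w(v)$ has an atomless law, and some sequence of powers of $w(v)$ converges in law to a Haar unitary.*

*Proof.* By [ACSY, Theorem 1.2], the atoms of a rational expression in free normal variables depend only on the atoms of those variables; see also [SS]. To compute the atoms we may thus take the $v_i$ to be Haar unitaries, and then $w(v)$ is a Haar unitary. This proves the first assertion.

By Wiener's lemma, $\frac1J\sum_{j\le J}|\tau(w(v)^{lj})|^2\to0$ for each $l\neq0$. Summing over finitely many $l$ gives the second assertion. ∎

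### 2.3. A word close to $-1$

The next lemma is responsible for the sharp constant in Theorem 2.

**Lemma 2.** *For every $\eta>0$ there are an integer $k$, a rational $\theta>0$ and a word $w_0$ in $k$ letters such that*
$$\operatorname{Re}\tau\big(w_0(v_1,\dots,v_k)\big)<-1+\eta$$
*whenever $v_1,\dots,v_k$ are free with law $\nu_\theta$.*

*Proof.* Let $s_0,s_1,\dots$ be free standard semicircular variables. Let $\mathcal G$ be the $\|\cdot\|_2$-closure of the group generated by the $e^{\mathtt i\lambda s_j}$, $\lambda\in\mathbb R$. Let $\mathfrak g$ be the set of bounded skew-adjoint $x$ with $e^{\lambda x}\in\mathcal G$ for all real $\lambda$.

By the Lie–Trotter formulas, $\mathfrak g$ is a real Lie algebra. It is $\|\cdot\|_2$-closed among bounded skew-adjoint elements, because $\|e^x-e^y\|_2\le\|x-y\|_2$ for such elements.

If $a$ is a polynomial in $s_0$, the elements $s_jas_j-\tau(a)$, $j\geq1$, are pairwise orthogonal by freeness. Thus $\frac1K\sum_{j=1}^Ks_jas_j\to\tau(a)$ in $\|\cdot\|_2$.

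Let $r$ be odd, and consider the iterated Lie bracket
$$b_j=\operatorname{ad}(s_0)^r(s_j)=\sum_{l=0}^r(-1)^l\binom rl s_0^{r-l}s_js_0^l .$$
Then $\mathtt i(b_js_j-s_jb_j)\in\mathfrak g$. Averaging over $j$ shows that $\mathfrak g$ contains
$$\mathtt i\sum_{l=0}^r(-1)^l\binom rl\Big(\tau(s_0^l)\,s_0^{r-l}-\tau(s_0^{r-l})\,s_0^l\Big).$$
The sum is an odd real polynomial in $s_0$ with leading term $2s_0^r$. So $\mathfrak g$ contains $\mathtt iP(s_0)$ for every odd real polynomial $P$. By density it contains $\mathtt i\pi\operatorname{sign}(s_0)$, whence $-1\in\mathcal G$. Some finite product $\prod_a e^{\mathtt i\lambda_as_{j_a}}$ therefore has a trace with real part less than $-1+\eta$.

It remains to replace the exponentials by powers. If $\theta\to0$ and the integers $q$ satisfy $q\sqrt\theta\to\lambda$, then (1) and dominated convergence give
$$\int z^q\,d\nu_\theta\longrightarrow\sum_{l\ge0}\frac{(-1)^l\lambda^{2l}}{l!\,(l+1)!}=\tau(e^{\mathtt i\lambda s_0}).$$
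By freeness, the trace of a product is a fixed polynomial in the traces of its subproducts involving a single variable. Hence, for free $v_j$ with law $\nu_\theta$, the trace of $\prod_a v_{j_a}^{\lfloor\lambda_a/\sqrt\theta\rfloor}$ tends to that of $\prod_a e^{\mathtt i\lambda_as_{j_a}}$. A small rational $\theta$ gives the required word. ∎

## 3. Elements of large trace in a finite group

### 3.1. The theorem

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is an integer $\kappa=\kappa(\varepsilon)\geq1$ with the following property. For every $N$ and every finite group $G\subset U(N)$, there are finitely many positive semidefinite matrices $Q_i$ with sum $I_N$ such that, for each $g\in G$ and each $i$, at least one of the following holds:*

*(a) $|\operatorname{tr}(Q_ig)|\le\varepsilon\operatorname{tr}(Q_i)$;*

*(b) $g^\kappa Q_i$ is a scalar multiple of $Q_i$.*

We will use it in the following form. For a set $S$ of indices, put $Q(S)=\sum_{i\in S}Q_i$ and $\mu(S)=\operatorname{tr}Q(S)$, so that $\mu$ is a probability measure. Let $S(g)$ be the set of $i$ for which $gQ_i$ is a scalar multiple of $Q_i$. Then
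$$\mu\big(S(g^\kappa)\big)\ge|\operatorname{tr}g|-\varepsilon, \tag{2}$$
$$[g,h]\,Q_i=Q_i\quad\text{for } i\in S(g)\cap S(h). \tag{3}$$

The proof follows the usual analysis of primitive linear groups through the generalized Fitting subgroup, as in [Co, GT]. Primitivity is not enough here: the standard representation of a large alternating group is primitive, and it has elements of unbounded order with normalized trace near $1$. We therefore allow systems of subspaces that are only almost orthogonal. This is in the spirit of Vershik and Kerov's description of the characters of large symmetric groups [VK].

### 3.2. Notations and reduction

Let $G$ be a finite unitary group on a space $V$. Call a nonzero subspace $W$, with orthogonal projection $P_W$, a *cell* if each $g\in G$ satisfies
$$gW=W\qquad\text{or}\qquad\|P_WgP_W\|\le\varepsilon .$$
Call $G$ *$\varepsilon$-primitive* if $V$ is its only cell. In this section, "bounded" means bounded in terms of $\varepsilon$ alone.

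**Proposition 1.** *If $G$ is $\varepsilon$-primitive and $g\in G$ satisfies $|\operatorname{tr}g|\ge\varepsilon$, then the order of $g$ modulo scalars is bounded.*

*Proof of Theorem 1 from Proposition 1.* Let $\kappa$ be the factorial of the bound. Decompose $\mathbb C^N$ into irreducible subspaces $V$, and choose in each a cell $W$ of least dimension. A cell for the stabilizer of $W$ acting on $W$ is also a cell for $G$. So this stabilizer acts $\varepsilon$-primitively on $W$, and the same holds for each translate $xW$.

By Schur's lemma, the matrices
$$\frac{\dim V}{|G|\dim W}\,P_{xW},\qquad x\in G,$$
add up to $P_V$. We take these, for all $V$, as the $Q_i$. If (a) fails for $g$ and $xW$, then $g$ preserves $xW$, and its restriction has a normalized trace of modulus greater than $\varepsilon$. Proposition 1 then gives (b). ∎

From now on, $G$ is $\varepsilon$-primitive and $|\operatorname{tr}g|\geq\varepsilon$. The isotypic components of a normal subgroup are cells, so every normal subgroup acts isotypically. In particular, abelian normal subgroups lie in the group $Z$ of scalars in $G$.

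Let $\Phi$ be the Fitting subgroup of $G$. Let $E$ be the product of the *components* of $G$, that is, of its subnormal quasisimple subgroups. Distinct components commute, $G$ permutes them, and $\Phi E$ contains its own centralizer [As, §31]. That centralizer is thus $Z$. **It suffices to show that a bounded power of $g$ centralizes $\Phi$ and $E$.**

Since $E$ acts isotypically, $\operatorname{tr}$ restricts on each component to a faithful normalized irreducible character. Moreover,
$$\operatorname{tr}(x_1\cdots x_a)=\operatorname{tr}(x_1)\cdots\operatorname{tr}(x_a) \tag{4}$$
when the $x_i$ lie in distinct components.

Finally, for any $h\in G$ and any subgroup $Y$, the Cauchy–Schwarz inequality gives
$$|\operatorname{tr}h|^2\le\big\|\mathbb E_{y\in Y}\,yhy^{-1}\big\|_2^2=\mathbb E_{y\in Y}\operatorname{tr}[y,h], \tag{5}$$
where $\mathbb E$ denotes the uniform average.

### 3.3. The Fitting subgroup

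If $\Phi$ had nilpotency class $c\ge3$, the $(c-1)$-th term of its lower central series would be abelian, normal in $G$ and noncentral. So the class is at most $2$. The center of $\Phi$ is $Z$, and the commutator is a nondegenerate bicharacter on the abelian group $\Phi/Z$.

An element $x\in\Phi\setminus Z$ is conjugate to $\lambda x$ for some scalar $\lambda\ne1$, so $\operatorname{tr}x=0$. Also, $[x,g]\in Z$ forces $[x,g]=1$, because $\operatorname{tr}g\neq0$. Hence (5) shows that $B=C_\Phi(g)$ has index $b\le\varepsilon^{-2}$ in $\Phi$.

Let $\gamma$ be a power of $g$. The map $x\mapsto[x,\gamma]$ on $\Phi$ is constant on cosets of $B$. It takes its values in $C_\Phi(B)$, since $\gamma$ preserves the bicharacter and fixes $B$. By nondegeneracy, $|C_\Phi(B)/Z|=b$. So the powers of $g$ induce at most $b^b$ automorphisms of $\Phi/Z$.

If $\gamma$ acts trivially on $\Phi/Z$, then $x\mapsto[x,\gamma]$ is a character of $\Phi/B$, and $[x,\gamma^b]=[x,\gamma]^b=1$. Thus a bounded power of $g$ centralizes $\Phi$.

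### 3.4. Traces on a component

Let $L$ be a component and $T=L/Z(L)$. By the classification of finite simple groups, $T$ is alternating or of Lie type, with finitely many exceptions. Each $T$ comes from finitely many groups $L$.

If $T=A_r$, let $\operatorname{supp}(x)$ be the number of points moved by $x\in T$. If $T$ is classical with natural module $\mathbb F^r$, let $\operatorname{supp}(x)$ be the least rank of $\hat x-\lambda$, where $\hat x$ is a matrix representing $x$ and $\lambda\in\overline{\mathbb F}$. Odd-dimensional orthogonal groups in characteristic $2$ are regarded as symplectic groups. In both cases, $\operatorname{supp}(xy^{-1})$ is a bi-invariant metric on $T$. We use the same notation for elements of $L$.

We quote two character estimates. Let $L$ be quasisimple of Lie type over $\mathbb F_q$, let $\chi$ be a nontrivial irreducible character, and let $x\notin Z(L)$.

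- **Gluck [Gl1, Gl2].** The ratio $|\chi(x)|/\chi(1)$ is at most an absolute constant less than $1$. It is also at most a function of $q$ alone that tends to $0$ as $q\to\infty$.
- **Larsen, Shalev and Tiep [LST, Theorem 1.2.1].** If $L$ is classical, this ratio is at most $q^{-\sqrt{\operatorname{supp}(x)}/481}$.

For alternating groups we prove substitutes, using $\varepsilon$-primitivity. Let $V_\lambda$ be the irreducible representation of $S_r$ attached to a partition $\lambda$, and let $\lambda'$ be the conjugate partition.

**Lemma 3.** *Suppose that $L=A_r$ with $r\ge\max(8,2/\varepsilon)$, and that $L$ acts by a multiple of a constituent of $V_\lambda$. Then $\lambda_1$ and $\lambda_1'$ are less than $2r/3$.*

*Proof.* Otherwise, exchanging $\lambda$ and $\lambda'$ if needed, we have $l=\lambda_1\ge2r/3$. Then $\lambda'_1\le r-l+1<l$, so $V_\lambda$ is irreducible for $A_r$.

For a set $X$ of points, let $P_X$ project $V_\lambda$ onto the vectors fixed by $\operatorname{Sym}(X)$. By the branching rule, $P_X\neq0$ for $|X|=l$ and $P_X=0$ for $|X|=l+1$. For $|X|=l$ the sign representation of $\operatorname{Sym}(X)$ does not occur, so $P_X$ is also the projection onto the vectors fixed by $\operatorname{Alt}(X)$.

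Let $c_d=\|P_{X'}P_X\|$, where $|X|=|X'|=l$ and $|X\setminus X'|=d$. For $d\geq1$, take $y\in X'\setminus X$. The equality $P_{X\cup\{y\}}=0$ reads
$$\Big(1+\sum_{x\in X}(x\,y)\Big)P_X=0 .$$
Multiplying on the left by $P_{X'}$ gives
$$(l-d+1)\,P_{X'}P_X=-\sum_{x\in X\setminus X'}P_{X'}P_{(X\setminus\{x\})\cup\{y\}}\,(x\,y).$$
Thus $c_d\le\frac d{l-d+1}c_{d-1}$, and so $c_d\le\binom ld^{-1}$. If $X\ne X'$, then $1\le d\le r-l<l$, whence $c_d\le1/l\le\varepsilon$.

Let $L_1,\dots,L_a$ be the conjugates of $L$ in $G$. Choose a subgroup $K_i=\operatorname{Alt}(X_i)$ of each, with $|X_i|=l$. Let $W\subset V$ be the fixed space of $K=K_1\cdots K_a$. It is a proper subspace, and it is nonzero by (4).

As $\operatorname{Aut}(A_r)=S_r$, any $h\in G$ conjugates $K$ to a subgroup of the same form, given by sets $X_i'$. If $X_i'=X_i$ for all $i$, then $hW=W$. If $X_i'\neq X_i$ for some $i$, then
$$\|P_WhP_W\|=\|P_WP_{hW}\|\le\|P_{X_i}P_{X_i'}\|\le\varepsilon .$$
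So $W$ is a proper cell, a contradiction. ∎

We will use an elementary remark. For any permutation $x$, there is a set $X$ with $xX\cap X=\emptyset$ and $|X|\ge\operatorname{supp}(x)/3$: take $\lfloor c/2\rfloor$ alternate points in each cycle of length $c$.

**Lemma 4.** *Suppose that $T=A_r$ with $r\ge\max(8,2/\varepsilon)$. If $x\in L$ and $\operatorname{supp}(x)\ge6j$ for an integer $j\geq1$, then*
$$|\operatorname{tr}x|^2\le2\,(13/18)^j+16j^2/r .$$

*Proof.* Let $y\in L$ lie above a product of $2i$ disjoint transpositions, with $i\geq1$. We claim that
$$|\operatorname{tr}y|\le(4/9)^i+16i^2/r. \tag{6}$$

Suppose first that $L$ is the double cover of $A_r$. The lifts of $(12)(34)$ and $(13)(24)$ anticommute, while lifts of even permutations with disjoint supports commute. So $y$ is conjugate to $-y$, and $\operatorname{tr}y=0$.

Suppose now that $L=A_r$, and take $\lambda$ as in Lemma 3. Let $t_a$ be the normalized character of $V_\lambda$ at a product of $a$ disjoint transpositions. The $S_r$-class of $y$ is a single $A_r$-class, so $\operatorname{tr}y=t_{2i}$. Frobenius' formula
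$$t_1=\frac{\sum_k\lambda_k(\lambda_k-1)-\sum_k\lambda'_k(\lambda'_k-1)}{r(r-1)}$$
and Lemma 3 give $|t_1|\le2/3$. The average of all transpositions acts as the scalar $t_1$, and a random transposition meets $2a$ given points with probability at most $4a/r$. Hence $|t_{a+1}-t_1t_a|\le8a/r$. This gives $|t_a|\le(2/3)^a+4a^2/r$, which proves (6).

Now choose $j$ disjoint transpositions supported in a set $X$ with $xX\cap X=\emptyset$. Let $Y\subset L$ be the preimage of the group of their even products. If $y\in Y$ involves $i$ of them, then $[y,x]$ lies above a product of $2i$ disjoint transpositions. By (5) and (6),
$$|\operatorname{tr}x|^2\le2^{1-j}\sum_{i=0}^j\binom ji(4/9)^i+16j^2/r,$$
which is the stated bound. ∎

Put $\delta=\varepsilon^2/2$. We obtain two facts, valid for all components $L$ of $G$.

**(A)** *There is $\rho=\rho(\varepsilon)<1$ such that $|\operatorname{tr}x|\le\rho$ for all $x\in L\setminus Z(L)$.*

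For Lie type this is Gluck's estimate. For $T=A_r$ with $r$ large, Lemma 4 with $j=3$ gives $|\operatorname{tr}x|\le0.9$ when $\operatorname{supp}(x)\ge18$. Any other noncentral $x$ has six conjugates with disjoint supports, and their product has support at least $18$. This bounds $|\operatorname{tr}x|$ away from $1$, because
$$(2-2|\operatorname{tr}x|)^{1/2}=\min_{|\lambda|=1}\|x-\lambda\|_2$$
is subadditive and invariant under conjugation. Only finitely many groups and faithful irreducible characters remain, and (A) is clear for them.

**(B)** *There is $s=s(\varepsilon)$ with the following property. If $|L|>s$ and $x\in L\setminus Z(L)$ satisfies $|\operatorname{tr}x|\ge\delta$, then $T$ is alternating or is classical over a field of size at most $s$, and $\operatorname{supp}(x)\le s$.*

For Lie type, Gluck's estimate bounds $q$. A group of large order is then classical, and the estimate of Larsen, Shalev and Tiep bounds the support. For alternating groups, we apply Lemma 4 with $j$ large and then take $r$ large.

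### 3.5. Automorphisms of a component

**Lemma 5.** *Let $T$ be an alternating simple group, or a classical simple group over a field of size at most $s$. Let $\alpha\in\operatorname{Aut}(T)$ satisfy $\operatorname{supp}(x\alpha(x)^{-1})\le D$ for all $x\in T$, where $D$ is an integer. Then the order of $\alpha$ is at most a function of $s$ and $D$.*

*Proof.* We may assume that $r$ is large in terms of $s$ and $D$. The order $o$ of $\operatorname{Out}(T)$ is at most a function of $s$ [KL, Chapter 2]. The automorphism $\alpha^o$ is conjugation by some $y\in T$, and the triangle inequality gives
$$\operatorname{supp}([x,y])\le oD\quad\text{for all }x\in T. \tag{7}$$
Put $j=oD+3$.

Let $T=A_r$. If $\operatorname{supp}(y)\ge3j$, take a set $X$ of size $j$ with $yX\cap X=\emptyset$. An even permutation $x$ moving exactly the points of $X$ then contradicts (7). So $y$ moves fewer than $3j$ points, which bounds its order.

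Let $T$ be classical, and represent $y$ by a matrix. Suppose that there are vectors $v_1,\dots,v_j$ such that $v_1,\dots,v_j,yv_1,\dots,yv_j$ are independent, and let $\Sigma$ be their span. Choose a nondegenerate subspace $\Sigma_0\subset\Sigma^\perp$ of dimension at least $r-4j$; it meets $\Sigma$ trivially. In the linear case, use the zero form and take any complement of $\Sigma$ for $\Sigma_0$.

Choose independent $z_1,\dots,z_j\in\Sigma_0$ spanning a totally singular subspace. By Witt's lemma, the map
$$v_i\mapsto v_i,\qquad yv_i\mapsto yv_i+z_i$$
extends to an isometry $x$ of $\mathbb F^r$. We can correct its determinant, spinor norm or Dickson invariant by precomposing with an isometry of $\Sigma_0$, extended so as to fix $\Sigma$ pointwise. So we may assume that $x$ represents an element of $T$. For every scalar $\lambda$, the vectors
$$(xy-\lambda yx)v_i=(1-\lambda)yv_i+z_i$$
are independent. Hence $\operatorname{supp}([x,y])\ge j$, contradicting (7).

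A maximal family $v_1,\dots,v_i$ of this kind therefore has $i<j$. Let $\Sigma$ now be the span of these vectors and their images under $y$, and let $\Sigma'$ be a complement. By maximality, $yv\in\mathbb Fv+\Sigma$ for all $v\in\Sigma'$. So $y$ induces a scalar map $\lambda$ from $\Sigma'$ to $\mathbb F^r/\Sigma\cong\Sigma'$, and $y-\lambda$ has rank at most $4i<4j$.

The minimal polynomial of $y$ then has degree at most $4j$. Thus $y$ is a unit in an algebra with at most $|\mathbb F|^{4j}$ elements, which bounds its order. ∎

**Lemma 6.** *If $g$ normalizes a component $L$, it induces an automorphism of $L$ of bounded order.*

*Proof.* Let $\alpha$ be the automorphism of $T$ induced by $g$. An automorphism of $L$ that is trivial on $T$ is trivial, so it suffices to bound the order of $\alpha$. We may assume that $\alpha\neq1$, that $|L|>s$ and that $|T|>\lfloor1/\delta\rfloor!$. Then $T$ has no proper subgroup of index at most $1/\delta$.

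By (5), a proportion at least $\delta$ of the $x\in L$ satisfy $|\operatorname{tr}[x,g]|\ge\delta$. These commutators cannot all be central, since the fixed points of $\alpha$ form a proper subgroup of $T$. So (B) applies, and the set
$$\Omega=\{x\in T:\operatorname{supp}(x\alpha(x)^{-1})\le s\}$$
has density at least $\delta$.

The set $\Omega$ is symmetric, contains $1$ and generates $T$. Its Cayley graph has diameter less than $3/\delta$, because the unit balls around every third vertex of a geodesic are disjoint. The function $x\mapsto\operatorname{supp}(x\alpha(x)^{-1})$ is subadditive, so it is at most $3s/\delta$ on all of $T$. Lemma 5 concludes. ∎

### 3.6. End of the proof of Proposition 1

For a component $L$ not centralized by $g$, put $m_L=\mathbb E_{x\in L}\operatorname{tr}[x,g]$. By (5), $m_L\geq\varepsilon^2$.

If $g$ normalizes $L$, then $[x,g]$ is central for at most half of the $x\in L$. So $m_L\le(1+\rho)/2$ by (A).

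If $gLg^{-1}\ne L$, then (4) gives
$$m_L=\mathbb E_{x\in L}|\operatorname{tr}x|^2=d_L^{-2}\le1/4,$$
where $d_L$ is the degree of the irreducible character of $L$. In this case $d_L\le1/\varepsilon$. By Jordan's theorem, $L$ has an abelian normal subgroup of bounded index, so $|T|$ and $|L|$ are bounded.

Suppose that $g$ fails to centralize exactly $p$ components. We can select at least $p/3$ of them so that the sets $\{L,gLg^{-1}\}$ are pairwise disjoint. Applying (5) to their product and using (4), we get
$$\varepsilon^2\le\prod_{L\text{ selected}}m_L\le\Big(\frac{1+\rho}2\Big)^{p/3}.$$
So $p$ is bounded.

The components moved by $g$ therefore generate a group of bounded order, which is normalized by $g$. Lemma 6 deals with the other components. Hence a bounded power of $g$ centralizes $E$. Together with Section 3.3, this proves Proposition 1 and Theorem 1. ∎

## 4. The distance to the Brownian motion

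### 4.1. The theorem

Let $F$ be the free group on letters $x_t$, for rational $t>0$, and put $\beta(w)=\tau(w(\mathfrak U))$. A nontrivial word in the $x_t$ is a nontrivial word in consecutive increments. By Lemma 1, $w(\mathfrak U)$ is thus atomless for every $w\ne1$.

**Theorem 2.** *Let $n\ge1$ and $\eta>0$. There is a finite set $\mathcal W\subset F$ such that every finite model $(U_t)$, in any dimension, satisfies*
$$\max_{w\in\mathcal W}\big|\mathbb E\operatorname{tr}w(U)-\tau(w(\mathfrak U))\big|>1-\eta .$$
*The constant $1$ is optimal. For every finite $\mathcal W\subset F$ and all large $m$, this maximum is less than $1$ for some Lévy process on the permutation matrices of size $nm$.*

Fix $\sigma\in\mathcal T(F)$, with $\pi_m$ and $\pi$ as in Section 1, and put
$$d=\sup_{w\in F}|\sigma(w)-\beta(w)| .$$
We will show that $d\ge1$. The open sets $\{\sigma:|\sigma(w)-\beta(w)|>1-\eta\}$ then cover the compact set $\mathcal T(F)$, and a finite subcover gives $\mathcal W$.

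### 4.2. The continuous part

We first isolate the part of $\pi$ on which short increments act almost trivially. This is the decomposition of de Leeuw and Glicksberg [DG], and we include the short argument.

Let $M\subset\mathcal M$ be the von Neumann algebra generated by $\pi(F)$. For $r>0$, put
$$B_r=\{g\in F:\|g(\mathfrak U)-1\|_2\le r\}.$$
These sets are symmetric and invariant under conjugation, and $B_rB_r\subset B_{2r}$.

Let $C$ be the intersection of the weakly closed convex hulls of the sets $\pi(B_r)$. It is a weakly compact convex set of contractions containing $1$. It is stable under products, adjoints and conjugation by $\pi(F)$.

Let $z$ be the unique element of $C$ of least $2$-norm. By uniqueness, $z$ is self-adjoint and central in $M$, and $cz=z$ for all $c\in C$. In particular, $z$ is a projection, possibly zero.

For $g\in B_r$ and $w\in F$ we have $|\sigma(gw)-\beta(w)|\le d+r$. Taking convex combinations and limits gives
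$$|\operatorname{tr}(z\pi(w))-\beta(w)|\le d\qquad(w\in F). \tag{8}$$

If $g_i\in B_{r_i}$ and $r_i\to0$, every weak cluster point of $\pi(g_i)$ lies in $C$. So $\operatorname{tr}(\pi(g_i)z)\to\operatorname{tr}z$. This means that
$$\sup_{g\in B_r}\|\pi(g)z-z\|_2\longrightarrow0\qquad(r\to0). \tag{9}$$

### 4.3. A word of small rank

Let $s_w\in M$ be the support projection of $\pi(w)-1$, and put $\operatorname{rk}(w)=\operatorname{tr}(zs_w)$. Since $z$ is central, $\operatorname{rk}$ is invariant under conjugation. If $w$ lies in the subgroup generated by $w_1,\dots,w_l$, then $s_w\le\bigvee_is_{w_i}$, and so
$$\operatorname{rk}(w)\le\operatorname{rk}(w_1)+\dots+\operatorname{rk}(w_l). \tag{10}$$

**Lemma 7.** *There are nontrivial $h\in F$ with $\operatorname{rk}(h)$ arbitrarily small.*

*Proof.* Fix an integer $J\ge2$. Apply Theorem 1 with $\varepsilon=1/J$ to each group $\pi_m(F)$, and put $K=\kappa\,J!$. For $a\in F$, let $R_a\in\mathcal M$ be the positive contraction represented by the matrices $I-Q\big(S(\pi_m(a)^K)\big)$.

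If $i\notin S(\pi_m(a)^K)$ and $1\le|j|\le J$, then alternative (b) fails for $\pi_m(a)^j$, so (a) holds. Summing over these $i$ gives $|\operatorname{tr}(R_a\pi(a)^j)|\le1/J$. With $H=\frac1J\sum_{j=1}^J\pi(a)^j$, we obtain
$$\operatorname{tr}(R_aHzH^*)\le\operatorname{tr}(R_aHH^*)\le2/J .$$
Also $\|HzH^*-z\|_2\le2J\|\pi(a)z-z\|_2$. By (9), there is $r>0$ such that $\operatorname{tr}(R_az)\le3/J$ for all $a\in B_r$.

For small rational $t$, the increments $a=x_t$ and $b=x_t^{-1}x_{2t}$ lie in $B_r$. Put $h=[a^K,b^K]\neq1$. Let $R\in\mathcal M$ be represented by the matrices $Q\big(S(\pi_m(a)^K)\cap S(\pi_m(b)^K)\big)$.

By (3) we have $\pi(h)R=R$, and so $R\le1-s_h$. Hence
$$s_h\le1-R\le R_a+R_b,$$
and $\operatorname{rk}(h)\le6/J$. ∎

### 4.4. The lower bound

Fix $\eta>0$ and take $k,\theta,w_0$ from Lemma 2. By Lemma 7, choose $h\ne1$ with $\operatorname{rk}(h)\le\eta/(k+1)$.

Let $y_1,\dots,y_k\in F$ be increments over disjoint intervals of length $\theta/(2n)$, placed after all the times occurring in $h$. The unitaries $Y_i=y_i(\mathfrak U)$ have law $\nu_{\theta/2}$, and $h(\mathfrak U),Y_1,\dots,Y_k$ are free.

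If $u$ is a Haar unitary free from the $Y_i$, then the $2k$ unitaries $Y_i$ and $uY_i^{-1}u^{-1}$ are free. So the commutators $[Y_i,u]$ are free with law $\nu_\theta$. By Lemma 1, suitable powers $h(\mathfrak U)^j$ are as close in law to $u$ as we wish. For some $j$, the word
$$w=w_0\big([y_1,h^j],\dots,[y_k,h^j]\big)$$
therefore satisfies $\operatorname{Re}\beta(w)<-1+\eta$.

Whatever $j$ is, $w$ lies in the subgroup generated by $h$ and the $k$ conjugates $y_ihy_i^{-1}$. By (10), $\operatorname{rk}(w)\le\eta$. Hence
$$\operatorname{Re}\operatorname{tr}(z\pi(w))=\operatorname{tr}\big(z(1-s_w)\big)+\operatorname{Re}\operatorname{tr}\big(zs_w\pi(w)\big)\ge-\eta .$$
Now (8) gives $d\ge1-2\eta$. Since $\eta$ is arbitrary, $d\ge1$.

### 4.5. Optimality

Consider the random walk on $S_{nm}$ that jumps at rate $m$ by independent uniform permutations. Up to an error $o(1)$ in total variation, its values at finitely many distinct positive times are independent and uniform.

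By Nica's theorem [Ni], $\mathbb E\operatorname{tr}w(U)\to0$ for each $w\ne1$. On the other hand, $|\beta(w)|<1$ because $w(\mathfrak U)$ is atomless. The error on any finite set of words is thus eventually less than $1$. This completes the proof of Theorem 2. ∎

## 5. The case of two times

The preceding proof uses very short increments. The obstruction persists when only two increments are observed, however long they are.

**Theorem 3.** *Let $u,v$ be free unitaries with atomless laws, and put $p=\sup_{w\ne1}|\tau(w(u,v))|$. If $p>0$, there is a finite set $\mathcal W$ of words in two letters such that every finite model $(U,V)$, in any dimension, satisfies*
$$\max_{w\in\mathcal W}\big|\mathbb E\operatorname{tr}w(U,V)-\tau(w(u,v))\big|>p^2/3 .$$
*Such a pair $(u,v)$ is a limit in $*$-moments of finite models if and only if $u$ and $v$ are both Haar unitaries.*

*Proof.* Let $\sigma\in\mathcal T(F_2)$ and $d=\sup_w|\sigma(w)-\tau(w(u,v))|$. We claim that $d\ge|\sigma(g)|^2$ for every $g\ne1$.

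Choose $y\in F_2$ not commuting with $g$, and put $g_j=y^jgy^{-j}$ for $1\le j\le J$, where $J\geq2$. Apply Theorem 1 with a small $\varepsilon$ to the groups $\pi_m(F_2)$. In a free group, centralizers of nontrivial elements are cyclic and malnormal. So $[g_i^\kappa,g_j^\kappa]\ne1$ for $i\ne j$.

Put $a=\max(|\sigma(g)|-2\varepsilon,0)$ and $S_j=S(\pi_m(g_j)^\kappa)$. By (2), $\mu(S_j)\ge a$ for large $m$. The Cauchy–Schwarz inequality gives $\sum_{i,j}\mu(S_i\cap S_j)\ge J^2a^2$. So some pair $i\neq j$ satisfies
$$\mu(S_i\cap S_j)\ge a^2-1/J .$$
We may take the same pair along the ultrafilter. Put $h=[g_i^\kappa,g_j^\kappa]$.

By (3), the law of $\pi(h)$ gives mass at least $a^2-1/J$ to the point $1$. The Cesàro means of $\sigma(h^l)$ converge to this mass. Those of $\tau(h(u,v)^l)$ converge to $0$, by Lemma 1. Hence $d\ge a^2-1/J$. Letting $J\to\infty$ and $\varepsilon\to0$ proves the claim.

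It follows that $p\le d+\sqrt d$. For $0<p\le1$ this forces $d>p^2/3$, and compactness gives $\mathcal W$.

Finally, $p=0$ exactly when $u$ and $v$ are Haar unitaries. In that case independent uniform permutations converge to $(u,v)$ [Ni]. ∎

**Corollary 1.** *Let $0<s<t$. There is a finite set of words in $(\mathfrak U_s,\mathfrak U_t)$ on which the maximal error of every finite model exceeds $\frac13e^{-n\min(s,t-s)}$.*

*Proof.* Apply Theorem 3 to $u=\mathfrak U_s$ and $v=\mathfrak U_s^{-1}\mathfrak U_t$. By (1), $p\ge e^{-n\min(s,t-s)/2}$. ∎

**Remark 2.** Two times are necessary. The block-wise convergence of the unitary Brownian motion is almost sure [CU], and elements of finite order are dense in $U(nm)$. So each single $\mathfrak U_t$ is a block-wise limit of generators of finite cyclic groups.

## 6. The other free Lévy processes

For a process with jumps, words in the increments may have large atoms, so the preceding argument does not apply. We use many increments at once instead.

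**Theorem 4.** *A free Lévy process $(U_t)$ on $U\langle n\rangle$ is a block-wise limit of finite models if and only if $U_t=e^{\mathtt itH}$ for a Hermitian matrix $H\in M_n(\mathbb C)$.*

*Proof.* To approximate a drift, diagonalize $H$ and round the eigenvalues of $e^{\mathtt itH}\otimes I_m$ to $m$-th roots of unity. The resulting process lies in a finite abelian group.

Conversely, suppose that $(U_t)$ is such a limit. Put $\varepsilon=1/(8n)$ and $\kappa=\kappa(\varepsilon)$. Let $V_i=U_{(i-1)t}^{-1}U_{it}$, where $t$ is small enough that $|\tau(V_1V_2^*)|>1-\varepsilon$. Put
$$g_i=V_{2i-1}V_{2i}^*,\qquad h_i=[g_{2i-1}^\kappa,g_{2i}^\kappa],\qquad Y_i=(h_i-1)^*(h_i-1).$$

*Step 1: common fixed vectors.* The matrix $Y=(\mathrm{id}\otimes\phi)(Y_i)\in M_n(\mathbb C)$ does not depend on $i$. Let $P$ be the projection onto its kernel. By faithfulness, $Y_iP=0$ for all $i$.

A sum of $k$ free, centered, uniformly bounded variables has norm $O(\sqrt k)$ [Vo1]. Applying this to each entry, we see that $\frac1k\sum_{i\in I}Y_i$ tends to $Y$ in norm, uniformly over sets $I$ of size $k\to\infty$. We can thus fix $k$ such that all these averages are invertible on the range of $1-P$. Then, for every $I$ of size $k$, $P$ is the projection onto the common fixed vectors of the $h_i$, $i\in I$.

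*Step 2: $P=1$.* The function $w\mapsto\tau(w(V_1,V_2,\dots))$ lies in $\mathcal T(F_\infty)$. So the von Neumann algebra generated by the $V_i$ embeds in an ultraproduct $\mathcal M$ as in Section 1, with the trace preserved. By Step 1, this algebra contains $P$.

In the $m$-th finite group, put $S_i=S(g_{2i-1}^\kappa)\cap S(g_{2i}^\kappa)$, where the words are evaluated under $\pi_m$. By (2), for each $i$ and all large $m$,
$$\mu(S_i)\ge1-4\varepsilon=1-\frac1{2n}.$$
Let $K=4nk$. The indices lying in at least $k$ of the sets $S_1,\dots,S_K$ have measure at least
$$1-\frac1{2n}-\frac kK=1-\frac3{4n}.$$
Partition them into sets $S_I\subset\bigcap_{i\in I}S_i$, with $|I|=k$. Let $R_I\in\mathcal M$ be represented by the matrices $Q(S_I)$.

By (3), $h_iR_I=R_I$ for $i\in I$, so $PR_I=R_I$. The positive contraction $\sum_IR_I$ is therefore at most $P$, and $\tau(P)>1-1/n$. Since $P$ is a projection in $M_n(\mathbb C)$, we get $P=1$. Thus $h_1=1$, that is,
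$$(V_1V_2^*)^\kappa(V_3V_4^*)^\kappa=(V_3V_4^*)^\kappa(V_1V_2^*)^\kappa. \tag{11}$$

*Step 3: the increments are deterministic.* Let $A_i$ be the unital $*$-algebra generated by the entries of $V_i$, and let $A_i^\circ$ be its subspace of centered elements. By freeness and faithfulness, the multiplication maps
$$A_{i_1}^\circ\otimes\dots\otimes A_{i_l}^\circ\to A\qquad(i_1\ne i_2,\ \dots,\ i_{l-1}\ne i_l)$$
are injective and have mutually orthogonal ranges.

Write $V_i=D+X_i$, where $D\in M_n(\mathbb C)$ and $X_i$ has centered entries. In (11), compare the components of length $4\kappa$ and type $(1,2,\dots,1,2,3,4,\dots,3,4)$. The right side has no such component. So the entries of
$$(X_1X_2^*)^\kappa(X_3X_4^*)^\kappa$$
vanish as tensors.

By stationarity and faithfulness, $V_i\mapsto V_1$ defines a $*$-isomorphism $A_i\to A_1$. Applying these isomorphisms to the tensor factors and multiplying, we find $(X_1X_1^*)^{2\kappa}=0$. Hence $X_1=0$.

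Thus $U_t\in M_n(\mathbb C)$ for all small $t$. By stationarity and continuity, $(U_t)$ is a one-parameter subgroup of $U(n)$. ∎

## Conclusion

The limit found for $U(nm)$, $O(nm)$ and $Sp(nm)$ is out of reach of every family of finite groups. Such groups can match any single marginal of $\mathfrak U$, but no joint law at two distinct positive times. Over the whole process, their best uniform error on words is $1$.

Several points remain open. Our finite sets of words come from compactness, and we have no bound on their length. We do not know whether the order $e^{-n\min(s,t-s)}$ in Corollary 1 is optimal. It would also be interesting to prove Theorem 3 without the classification of finite simple groups.
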